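# Permutation-Averaged Contrastive Functional Principal Components Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive functional principal component analysis (CFPCA) estimates the leading eigenfunctions of a difference of two covariance operators. Zhang and Li proved that its error is $O(N^{-1/2}+M^{-1/2})$ when the laws of the two samples are fixed. We show that this rate hides a bias. Along a sequence of Gaussian models whose first-order variance tends to zero, the CFPCA estimate becomes orthogonal to its target. We construct a different estimator by averaging a product of rank-one updates over all orderings of the data. For a fixed number of simple leading eigenvalues, and under finite fourth moments, we bound the mean square distance from its eigenfunctions and eigenvalues to the first-order perturbation terms. The bounds are finite-sample and dimension-free, and they apply when an explicit parameter is small and the estimator is suitably tuned. For the leading component, with commuting Gaussian covariances and comparable sample sizes, a local minimax lower bound matches the main term, including its constant. We do not give a polynomial-time implementation.

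## Introduction

Functional principal component analysis (FPCA) summarizes a sample of curves by a few eigenfunctions of its covariance operator. Many studies have two samples, a foreground and a background, and the variation of interest is present mainly in the foreground. Contrastive PCA (Abid et al. 2017) looks for it in the operator $C=C_x-\alpha C_y$, where $C_x$ and $C_y$ are the two covariances.

Zhang and Li (2025) developed this idea for curves under the name CFPCA. Their Theorem 1 assumes finite fourth moments and $L$ simple leading eigenvalues. It states that, with $N$ foreground and $M$ background curves, the empirical eigenfunctions and eigenvalues have expected error $O(N^{-1/2})+O(M^{-1/2})$. The constants depend on the laws in an unspecified way. The theorem therefore leaves open what accuracy is attainable when the groups share many directions of variation, or when eigenvalues are close.

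More is known for one sample. Linear expansions for a fixed law are classical (Dauxois, Pousse, and Romain 1982; Hall and Hosseini-Nasab 2006). For Gaussian data, there are dimension-free expansions (Koltchinskii and Lounici 2017) and efficient estimators of linear functionals (Koltchinskii, Löffler, and Nickl 2020). Yan and Yao (2026) give minimax rates for discretely observed curves.

For non-Gaussian data, let $g_j$ be the $j$-th eigengap and define the relative rank $\mathbf r_j=\lambda_j/g_j+\sum_{k\ne j}\lambda_k/|\lambda_j-\lambda_k|$. Jirak and Wahl (2018) obtain expansions under more than four moments when $\mathbf r_j$ is small compared with $\sqrt N$, up to logarithms. For sub-Gaussian data, Wahl (2019) needs only $\lambda_j\mathbf r_j/g_j\le cN$. Jirak et al. (2024) give related bounds for heavy tails. Dinh, Le, and Ho (2026) go beyond Wahl's condition for a bounded leading cluster of eigenvalues. They assume eighth moments and concentration of quadratic forms, and show that the main bias is then a scalar, which does not move the eigenvectors.

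With two samples the bias need not be scalar, even for Gaussian curves. We remove it and prove three results.

1. Under the moment and eigenvalue hypotheses of Zhang and Li, a suitably tuned estimator has a finite-sample linear expansion for all $L$ eigenfunctions and eigenvalues whenever a parameter $\theta$ is small (Theorem 1). The resulting risk bound has leading constant one. For the leading component of ordinary FPCA with bounded kurtosis, $\theta\to0$ for every sequence of spectra that permits consistent estimation from Gaussian data as $N\to\infty$ (Corollary 1).
2. The constant one is optimal for the leading component when the covariances commute, the curves are Gaussian, and $N\asymp M$ (Theorem 2).
3. A new estimator is necessary. CFPCA for Gaussian data, and FPCA for sub-Gaussian data, can both be inconsistent while $\theta\to0$ (Theorem 3).

As an illustration, let $N=M$ and let the groups share about $N^{3/4}$ components. Add two foreground components whose variances differ by $N^{-3/8}$, with noise in both groups along the weaker one. CFPCA selects the weaker component and misses the top eigenvalue by order $N^{-1/4}$. The new estimator selects the correct component, and its eigenvalue error has order $N^{-1/2}$.

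The Method section defines the estimator, the Theory section states the results, and the Discussion describes their limits. Proofs are in the Supplement.

## Method

Let $\mathcal H=L^2([a,b])$ and $\alpha\ge0$. We observe two independent iid samples of mean-zero curves, $x_1,\dots,x_N$ and $y_1,\dots,y_M$. Ordinary FPCA is the case $\alpha=0$, where we put $y=0$ and $M=N$. CFPCA returns the leading eigenpairs $(\widehat\lambda_j^{N,M},\widehat v_j^{N,M})$ of

$$C^{N,M}=\frac1N\sum_i x_i\otimes x_i-\frac\alpha M\sum_i y_i\otimes y_i .$$

Powers of $C^{N,M}$ are biased because they use a curve more than once. We work with products in which each curve appears at most once.

A *block* consists of $N'$ foreground and $M'$ background curves. List its operators $x_i\otimes x_i/N'$ and $-\alpha\,y_i\otimes y_i/M'$ as $Z_1,\dots,Z_{N'+M'}$. Let $\wedge^j\mathcal H$ be the $j$-th exterior power, with $\wedge^0\mathcal H=\mathbb R$ and

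$$\langle u_1\wedge\dots\wedge u_j,\;u_1'\wedge\dots\wedge u_j'\rangle=\det(\langle u_i,u_k'\rangle).$$

An operator $\Phi$ acts on this space by $(\wedge^j\Phi)(u_1\wedge\dots\wedge u_j)=\Phi u_1\wedge\dots\wedge\Phi u_j$. For $T>0$, define

$$F_j=\frac1{(N'+M')!}\sum_\pi\wedge^j\Big[(I+TZ_{\pi(1)})\cdots(I+TZ_{\pi(N'+M')})\Big],\tag{1}$$

where $\pi$ ranges over all permutations. Reversing the orderings shows that $F_j$ is self-adjoint. The operator $F_1$ estimates $e^{TC}$, and $F_j$ plays the same role for the first $j$ components together.

Write $\mathrm d(u,u')=\min_\pm\|u\pm u'\|$. For $\phi\in\wedge^{j-1}\mathcal H$ and $\psi\in\wedge^j\mathcal H$, define $B(\phi,\psi)\in\mathcal H$ by $\langle B(\phi,\psi),u\rangle=\langle\psi,\phi\wedge u\rangle$. This map is bilinear, and $\|B(\phi,\psi)\|\le\|\phi\|\|\psi\|$.

**Algorithm 1: Permutation-averaged CFPCA**

1. **Input** the samples, $\alpha$, $L$, a time $T>0$, a fraction $\eta\in(0,1/2]$ and an integer $q\ge1$. Put $m=2q+7$.
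2. Form $mL$ disjoint pilot blocks, each with $\lfloor\eta N/(mL)\rfloor$ foreground and $\lfloor\eta M/(mL)\rfloor$ background curves. The remaining curves form the main block.
3. Make $m$ runs, each using $L$ pilot blocks of its own. Start a run with $\widetilde\Omega_0=1$. For $j=1,\dots,L$, compute $F_j$ from its $j$-th block and choose $\widetilde v_j$ to maximize
$$\langle\widetilde\Omega_{j-1}\wedge u,\;F_j(\widetilde\Omega_{j-1}\wedge u)\rangle$$
over unit vectors $u\perp\widetilde v_1,\dots,\widetilde v_{j-1}$. Set
$$\widetilde\Omega_j=\widetilde\Omega_{j-1}\wedge\widetilde v_j,\qquad\widetilde\Lambda_j=T^{-1}\log\max\{1,\langle\widetilde\Omega_j,F_j\widetilde\Omega_j\rangle\}.$$
4. Measure the distance between two runs by $\max_j\mathrm d(\widetilde v_j,\widetilde v_j')$. Keep the vectors of a run whose median distance to the $m$ runs is smallest. Replace each $\widetilde\Lambda_j$ by its median over the runs.
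5. Compute $F_j$ from the main block. Put $\Theta_0=0$, $\Lambda_0^*=0$ and
$$h_j=e^{-T\widetilde\Lambda_j}\langle\widetilde\Omega_j,F_j\widetilde\Omega_j\rangle,\qquad\Theta_j=e^{-T\widetilde\Lambda_j}F_j\widetilde\Omega_j-h_j\widetilde\Omega_j,\qquad\Lambda_j^*=\widetilde\Lambda_j+\frac{h_j-1}T.$$
6. **Return** the unit vectors $v_j^*$ in the directions
$$\widetilde v_j+B(\widetilde\Omega_{j-1},\Theta_j)+B(\Theta_{j-1},\widetilde\Omega_j),$$
and the numbers $\lambda_j^*$ obtained by clipping $\Lambda_j^*-\Lambda_{j-1}^*$ to $[-\|\widehat C\|,\|\widehat C\|]$. Here $\widehat C=\sum_iZ_i$ is computed from the main block.

The maximum in step 3 is attained, because the quadratic form is a multiple of the identity plus a form of finite rank. Ties are broken measurably.

Several ingredients come from earlier work. A single product in (1) is the iteration of Oja (1982). Jain et al. (2016) analyzed it through second moments, and Lunde, Sarkar, and Ward (2021) through its Hoeffding decomposition. Pham, Rinaldo, and Sarkar (2026) study it with multilinear algebra and average its iterates to obtain first-order optimality in streaming PCA. Bias removal by U-statistics appears in Kong and Valiant (2017), Koltchinskii (2022), and Chang and Kuchibhotla (2026). Step 4 is a metric median (Hsu and Sabato 2016), and step 5 is a one-step correction. The main new ingredient is Lemma 2, which controls the terms of every order in (1) with four moments.

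## Theory

Assume $\mu=\mathbb E\|x\|^4+\alpha^2\mathbb E\|y\|^4<\infty$. Let $(v_k)$ be an orthonormal eigenbasis of $C$ with eigenvalues $\lambda_k$, numbered so that

$$g=\min_{j\le L}\,\inf_{k>j}\,(\lambda_j-\lambda_k)>0.$$

Such a numbering exists under the hypothesis $\lambda_1>\dots>\lambda_L>\lambda_{L+1}\ge0$ of Zhang and Li. Their sign-corrected loss is the distance $\mathrm d$.

The first-order perturbation terms are

$$\ell_j=\sum_{k\ne j}\frac{\langle C^{N,M}v_j,v_k\rangle}{\lambda_j-\lambda_k}\,v_k,\qquad v_j^\circ=\frac{v_j+\ell_j}{\|v_j+\ell_j\|},\qquad\lambda_j^\circ=\langle C^{N,M}v_j,v_j\rangle .$$

They involve the unknown $C$ and serve as benchmarks. Their variances are exactly

$$V_j=\mathbb E\|\ell_j\|^2=\sum_{k\ne j}\frac{N^{-1}\mathrm{Var}(\langle x,v_j\rangle\langle x,v_k\rangle)+\alpha^2M^{-1}\mathrm{Var}(\langle y,v_j\rangle\langle y,v_k\rangle)}{(\lambda_j-\lambda_k)^2},$$

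$$\tau_j^2=\mathbb E(\lambda_j^\circ-\lambda_j)^2=N^{-1}\mathrm{Var}(\langle x,v_j\rangle^2)+\alpha^2M^{-1}\mathrm{Var}(\langle y,v_j\rangle^2).$$

To describe the remainders, write $\xi_k=\langle\xi,v_k\rangle$ and $\mathsf M[f(\xi)]=\mathbb Ef(x)/N+\alpha^2\mathbb Ef(y)/M$. Define

$$V=\sum_{j\le L}\sum_{k>j}\frac{\mathsf M[\xi_j^2\xi_k^2]}{(\lambda_j-\lambda_k)^2},\qquad\tau^2=\mathsf M\Big[\Big(\sum_{j\le L}\xi_j^2\Big)^2\Big],$$

$$\sigma^2=\sup_{\|u\|=1}\mathsf M[\langle\xi,u\rangle^4],\qquad W^2=\max_{j\le L}\mathsf M\Big[\Big(\sum_{k>j}\frac{\xi_k^2}{(\lambda_j-\lambda_k)^2}\Big)^2\Big].$$

All four are finite, and $V_j\le V$ and $\tau_j\le\tau$. Finally, put

$$\theta=\sigma\Big(W+\frac1g\Big),\qquad\varepsilon=\sigma T+\frac1T\Big(W+\frac1g\Big).$$

The choice $T=\sqrt\theta/\sigma$ gives $\varepsilon^2=4\theta$.

**Theorem 1.** *Suppose that $\mu<\infty$, $g>0$, $\varepsilon^2\le\eta^3$ and $\eta\min(N,M)\ge mL$. There is a constant $K$, depending only on $L$ and $q$, such that for $j=1,\dots,L$,*

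$$\mathbb E\,\mathrm d(v_j^*,v_j^\circ)^2\le K(\eta V+\eta^{2q}),\qquad\mathbb E(\lambda_j^*-\lambda_j^\circ)^2\le K(\eta\tau^2+\eta^{2q}\mu).\tag{2}$$

*The terms containing $\eta^{2q}$ can be omitted if the expectations are restricted to a suitable event of probability at least $1-K\eta^{2q}$. Moreover,*

$$\big(\mathbb E\,\mathrm d(v_j^*,v_j)^2\big)^{1/2}\le\sqrt{V_j}+K\big(\sqrt{\eta V}+\eta^q\big),\tag{3}$$

$$\big(\mathbb E(\lambda_j^*-\lambda_j)^2\big)^{1/2}\le\tau_j+K\big(\sqrt\eta\,\tau+\eta^q\sqrt\mu\big).\tag{4}$$

When $\theta$ is small, the condition on $\varepsilon$ allows $\eta$ of order $\theta^{1/3}$. The exponent $q$ is arbitrary. If the curves are Gaussian, or if $C_x$ and $C_y$ commute, then $V\le2\sum_{j\le L}V_j$. In these cases (3) gives

$$\sum_{j\le L}\mathbb E\,\mathrm d(v_j^*,v_j)^2\le(1+K\sqrt\eta)\sum_{j\le L}V_j+K\eta^q.$$

For fixed laws, take $T=\min(N,M)^{1/4}$, $\eta=\min(N,M)^{-1/7}$ and $q=4$. The hypotheses then hold for large samples, so the new estimator attains both rates of Zhang and Li's Theorem 1 without knowledge of the laws. The gain is that (2)–(4) are uniform over the laws. The following corollary shows how far they reach.

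**Corollary 1.** *Fix $L$, $q$ and $\kappa$. Consider a sequence of problems with $g>0$ in which $\mathbb E\langle x,u\rangle^4\le\kappa\langle C_xu,u\rangle^2$ for all $u$, and likewise for $y$. Suppose also that $C\succeq0$, $\|C_x\|\le\kappa\lambda_L$ and $M\ge N/\kappa$. If $N\to\infty$ and*

$$V_*=\frac1N\sum_{j\le L}\sum_{k>j}\frac{\langle C_xv_j,v_j\rangle\langle C_xv_k,v_k\rangle}{(\lambda_j-\lambda_k)^2}\to0,$$

*then $\theta\to0$. With $T=\sqrt\theta/\sigma$ and $\eta=\theta^{1/4}$, for each $j\le L$,*

$$\mathrm d(v_j^*,v_j^\circ)=o_P(\sqrt{V_*}),\qquad\lambda_j^*-\lambda_j^\circ=o_P(\lambda_j/\sqrt N).$$

For $\alpha=0$ and $L=1$, the conditions on $C$, $\|C_x\|$ and $M$ hold automatically. In this case Wahl (2021, Theorem 3 and Remarks 7–8) shows that the Gaussian minimax risk over rotations of a given spectrum is at least a constant times $\min(V_*,1)$. Thus $V_*\to0$ is needed even for consistency. Also $NV_*\le\lambda_1\mathbf r_1/g\le\mathbf r_1^2$, so this condition is weaker than both relative rank conditions in the Introduction.

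We next show that the leading constants in (3) and (4) cannot be lowered. Primes denote quantities computed under an alternative pair of laws.

**Theorem 2.** *Let $L=1$. Consider a sequence of Gaussian problems with commuting $C_x$ and $C_y$, $N\asymp M$, $V_1>0$ and $\theta\to0$. There are families $\mathcal G$ of Gaussian pairs, obtained by replacing the rank-one part of each covariance along $v_1$ by another operator of rank at most one, with the following properties.*

*(a) Uniformly on $\mathcal G$, we have $V'\le(1+o(1))V_1$ and $\tau_1'\le(1+o(1))\tau_1$. Each of $\sigma$, $W+1/g$ and $\mu$ increases by at most a constant factor.*

*(b) Every estimator $(\widehat v,\widehat\lambda)$ satisfies*

$$\sup_{\mathcal G}\mathbb E\,\mathrm d(\widehat v,v_1')^2\ge(1-o(1))V_1,\qquad\sup_{\mathcal G}\mathbb E(\widehat\lambda-\lambda_1')^2\ge(1-o(1))\tau_1^2 .$$

By (a), the single tuning $T=\sqrt\theta/\sigma$, $\eta=\theta^{1/4}$ is eventually valid throughout $\mathcal G$. Algorithm 1 therefore attains the first bound if $\theta^{q/2}=o(V_1)$, and the second if $\theta^{q/2}\mu=o(\tau_1^2)$.

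The last theorem shows that no sharper analysis of the empirical operator could give Theorem 1. Let $L=1$, $M=N$, $g=N^{-3/8}$ and $p=\lceil N^{3/4}\rceil$. Consider two models.

- **Model A.** Here $\alpha=1$ and both groups are Gaussian. The operator $C_y$ is the projector onto the span of $v_2,\dots,v_{p+2}$, and $C_x=C_y+(1+g)v_1\otimes v_1+v_2\otimes v_2$.
- **Model B.** Here $\alpha=0$. A fair coin selects either $x=\sqrt{2(1+g)}\,\zeta_1v_1$ or $x=\sqrt2\,\zeta_2v_2+\sum_{k=3}^{p+2}\zeta_kv_k$, where the $\zeta_k$ are independent standard normal variables.

**Theorem 3.** *In both models $\theta\asymp N^{-1/8}$. As $N\to\infty$, in probability,*

$$\langle\widehat v_1^{N,M},v_1\rangle\to0,\qquad N^{1/4}(\widehat\lambda_1^{N,M}-\lambda_1)\to\begin{cases}3&\text{in Model A},\\2&\text{in Model B}.\end{cases}$$

*In both models, Algorithm 1 with $T=N^{7/16}$, $\eta=N^{-1/25}$ and $q=32$ satisfies*

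$$\mathbb E\,\mathrm d(v_1^*,v_1)^2=O(N^{-1/4}),\qquad\mathbb E(\lambda_1^*-\lambda_1)^2=O(N^{-1}).$$

The laws vary with $N$, so this does not contradict Zhang and Li. A related eigenspace bias under heterogeneous additive noise is studied by Liu, Wang, and Wang (2026).

## Discussion

Variation shared by the two groups cancels in $C$, but it can still reorder the eigenfunctions of $C^{N,M}$. When $\theta$ is small, permutation averaging removes this effect at no first-order cost in variance. Several questions remain.

**Computation:** Formula (1) has factorially many terms. We have not shown that polynomially many random orderings suffice.

**Tuning:** Outside the fixed-law setting, the choice of $T$ and $\eta$ requires upper bounds on $\sigma$ and $W+1/g$.

**Small eigenvalues:** The constants depend on $L$, and $\theta$ compares every gap with the largest directional fluctuation $\sigma$. Relative perturbation bounds can be better when $L$ grows or $\lambda_L\ll\|C_x\|$.

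**Lower bounds and designs:** Theorem 2 covers the leading component of commuting Gaussian pairs. All results concern fully observed curves.

## References

Abid, A.; Zhang, M. J.; Bagaria, V. K.; and Zou, J. 2017. Contrastive principal component analysis. arXiv:1709.06716.

Chang, W.; and Kuchibhotla, A. K. 2026. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Dauxois, J.; Pousse, A.; and Romain, Y. 1982. Asymptotic theory for the principal component analysis of a vector random function. *Journal of Multivariate Analysis*, 12: 136–154.

Davidson, K. R.; and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 317–366.

Dinh, T. H.; Le, C. T.; and Ho, M. T. 2026. Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989.

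Gill, R. D.; and Levit, B. Y. 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1: 59–79.

Hall, P.; and Hosseini-Nasab, M. 2006. On properties of functional principal components analysis. *Journal of the Royal Statistical Society Series B*, 68: 109–126.

Hsu, D.; and Sabato, S. 2016. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17.

Jain, P.; Jin, C.; Kakade, S. M.; Netrapalli, P.; and Sidford, A. 2016. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. arXiv:1602.06929.

Jirak, M.; Minsker, S.; Shen, Y.; and Wahl, M. 2024. Concentration and moment inequalities for heavy-tailed random matrices. arXiv:2407.12948.

Jirak, M.; and Wahl, M. 2018. Relative perturbation bounds with applications to empirical covariance operators. arXiv:1802.02869.

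Koltchinskii, V. 2022. Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280.

Koltchinskii, V.; Löffler, M.; and Nickl, R. 2020. Efficient estimation of linear functionals of principal components. *Annals of Statistics*, 48: 464–490.

Koltchinskii, V.; and Lounici, K. 2017. Normal approximation and concentration of spectral projectors of sample covariance. *Annals of Statistics*, 45: 121–157.

Kong, W.; and Valiant, G. 2017. Spectrum estimation from samples. *Annals of Statistics*, 45: 2218–2247.

Liu, F.; Wang, K.; and Wang, W. 2026. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

Lunde, R.; Sarkar, P.; and Ward, R. 2021. Bootstrapping the error of Oja's algorithm. arXiv:2106.14857.

Major, P. 2005. An estimate about multiple stochastic integrals with respect to a normalized empirical measure. *Studia Scientiarum Mathematicarum Hungarica*, 42.

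Oja, E. 1982. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 15: 267–273.

Pham, T.; Rinaldo, A.; and Sarkar, P. 2026. Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332.

Wahl, M. 2019. On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460.

Wahl, M. 2021. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.

Yan, S.; and Yao, F. 2026. Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Zhang, E.; and Li, D. 2025. Contrastive functional principal components analysis. In *Proceedings of the AAAI Conference on Artificial Intelligence*.

## Supplement

The constant $K$ may change from line to line. Until the end of the proof of Theorem 1, it depends only on $L$ and $q$.

### Expansion on one block

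In this subsection and the next two, we fix a block, call its sizes $N$ and $M$, and compute $V,\tau,\sigma,W,\varepsilon$ with these sizes. Put $\Xi=\sum_iZ_i-C$ and $w=\tau T^2+W$. Minkowski's inequality gives $\tau\le L\sigma$, and Cauchy–Schwarz gives $V\le L\tau W$. Hence

$$T\tau\le L\varepsilon,\qquad w\le L\varepsilon T,\qquad\sigma w\le L\varepsilon^2,\qquad V\le L\varepsilon T\tau,\qquad\sigma V\le L\varepsilon^2\tau.\tag{5}$$

Represent each curve by a point $z=(\xi,\varsigma)$, equal to $(x_i/\sqrt N,1)$ or $(\sqrt{\alpha/M}\,y_i,-1)$. Its operator is $Z(z)=\varsigma\,\xi\otimes\xi$. Let $\nu_x$ be $N$ times the law of a foreground point, let $\nu_y$ be $M$ times the law of a background point, and put $\nu=\nu_x+\nu_y$. Then $\int f(\xi)\,d\nu=\mathsf M[f]$ whenever $f$ is homogeneous of degree four.

Let $\mathcal F_n$ be the space of symmetric Hilbert-valued functions of $n$ points, with norm

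$$\|f\|^2=\frac1{n!}\int\|f(z_1,\dots,z_n)\|^2\,d\nu^n.$$

For an operator $Y$ on $\mathcal H$, let $Y^{[j]}$ act on $\wedge^j\mathcal H$ by applying $Y$ to each factor in turn and summing. Put

$$\Lambda_j=\sum_{i\le j}\lambda_i,\qquad U_j=e^{-T\Lambda_j}F_j,\qquad\mathcal E_j(Y)=\exp\big(T(Y^{[j]}-\Lambda_j)\big),$$

with $U_0=\mathcal E_0=1$. Write $\partial_Z$ for the derivative in direction $Z$, and set $\widehat{\mathcal E}=[\prod_i(1+\partial_{Z_i})\mathcal E](0)$.

Since $Z_i$ has rank at most one, $\wedge^j(I+TZ_i)=I+TZ_i^{[j]}$. Expand the product in (1). Each set of $n$ indices occurs in each of its orderings with weight $T^n/n!$. These terms form the corresponding mixed derivative of the exponential at zero, so $\widehat{\mathcal E_j}=U_j$.

The next lemma is a two-sample bound of the kind known for multiple integrals against an empirical measure (Major 2005).

**Lemma 1.** *Let $\mathcal E$ be a finite sum of bounded linear images of $\mathcal E_0,\dots,\mathcal E_L$ in a Hilbert space. Put $f_n(z_1,\dots,z_n)=\partial_{Z(z_1)}\cdots\partial_{Z(z_n)}\mathcal E(C)$. Then $\widehat{\mathcal E}=\mathcal E(C)+\sum_{n\ge1}H_n$, where*

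$$H_1=\partial_\Xi\mathcal E(C),\qquad(\mathbb E\|H_n\|^2)^{1/2}\le14^n\|f_n\|.$$

*Proof.* Directional derivatives commute, and the derivatives of $\mathcal E$ grow at most geometrically in their order. All series below therefore converge absolutely for each sample.

Write $Z_i=\bar Z_i+\mathbb EZ_i$, and use Taylor's formula $\mathcal E(0)=e^{-\partial_C}\mathcal E(C)$. This gives

$$\widehat{\mathcal E}=\sum_S\Big(\prod_{i\in S}\partial_{\bar Z_i}\Big)\varphi_{N,a}\big(\partial_{C_x/\sqrt N}\big)\,\varphi_{M,b}\big(\partial_{-\alpha C_y/\sqrt M}\big)\,\mathcal E(C).$$

Here $S$ ranges over subsets of the block, $a$ and $b$ count its foreground and background points, and

$$\varphi_{N,a}(u)=(1+u/\sqrt N)^{N-a}e^{-\sqrt Nu}=\sum_{r\ge0}c_{N,a,r}u^r.$$

For complex $t$, we have $|1+t|\le\exp(\mathrm{Re}\,t+|t|^2/2)$. Since $a\le N$, it follows that $|\varphi_{N,a}(u)|\le\exp(a/2+|u|^2)$. Cauchy's estimate on $|u|^2=r/2$ gives $c_{N,a,r}^2\le e^{a+r}(2/r)^r$ for $r\ge1$, and $c_{N,a,0}=1$. Thus

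$$c_{N,a,r}^2\,\frac{(a+r)!}{a!}\le(4e)^{a+r}.$$

Let $H_{a,b,r,s}$ collect the terms with given $a,b$ and with powers $r,s$ in the two series. Put $n=a+b+r+s$. Terms with different $S$ are orthogonal. Replacing each $\bar Z_i$ by $Z_i$ can only increase the second moment of a term, because centering in each variable is an orthogonal projection.

We also have $\partial_{C_x/\sqrt N}=\int N^{-1/2}\partial_{Z(z)}\,d\nu_x$, and the constant $N^{-1/2}$ has norm one in $L^2(\nu_x)$. The same holds for the background. Cauchy–Schwarz and $\binom Na\le N^a/a!$ now give

$$\mathbb E\|H_{a,b,r,s}\|^2\le\frac{c_{N,a,r}^2\,c_{M,b,s}^2}{a!\,b!}\int\|f_n(z_1,\dots,z_n)\|^2\,d\nu_x^{a+r}\,d\nu_y^{b+s}\le(4e)^n\|f_n\|^2,$$

since the integral is at most $(a+r)!\,(b+s)!\,\|f_n\|^2$.

Define $H_n$ by summing over the at most $4^n$ quadruples with sum $n$. The bound follows from $4\sqrt{4e}<14$. The formula for $H_1$ follows from $c_{N,0,1}=c_{M,0,1}=0$. ∎

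### A bound for every order

Fix $1\le j\le L$. Put $\Omega=\Omega_j=v_1\wedge\dots\wedge v_j$ and $D=D_j=\Lambda_j-C^{[j]}$. Let $P$ project onto $\Omega$, and let $P^\perp=I-P$.

The wedges $v_J$ of $j$ distinct basis vectors diagonalize $D$. Their eigenvalues satisfy

$$D_J\ge(\lambda_j-\lambda_k)_+\quad\text{for every }k\in J.\tag{6}$$

In particular, $D\Omega=0$ and $D\succeq g$ on $\Omega^\perp$.

For an operator-valued function $Y(z)$, define $\mathsf a_Y:\mathcal F_l\to\mathcal F_{l+1}$ by

$$(\mathsf a_Yf)(z_1,\dots,z_{l+1})=\sum_iY(z_i)\,f\big((z_k)_{k\ne i}\big).$$

The triangle inequality gives

$$\|\mathsf a_Y\|^2\le(l+1)\sup_{\|\psi\|=1}\int\|Y(z)\psi\|^2\,d\nu.\tag{7}$$

Write $\mathsf a$ for the case $Y(z)=Z(z)^{[j]}$.

Fix $n\ge1$ and complexify all spaces. Let $\Gamma_n$ consist of the two rays $n/T+te^{\pm3\pi i/4}$, $t\ge0$, oriented upward. For $s\in\Gamma_n$ and $u\ge0$,

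$$|s+u|\ge\frac{n/T+u}{\sqrt2},\qquad\frac1{2\pi}\int_{\Gamma_n}|e^{Ts}|\,|ds|\le\frac{e^n}T.\tag{8}$$

Put $G=(s+D)^{-1}$. Differentiating Cauchy's formula for the exponential shows that the kernel in Lemma 1 for $\mathcal E=\mathcal E_j\psi$ is

$$f_n=\frac1{2\pi i}\int_{\Gamma_n}e^{Ts}(G\mathsf a)^nG\psi\,ds.\tag{9}$$

Applying (7) at each of the $n$ steps would lose a factor $\sqrt{n!}$. The next lemma avoids this loss by using the rank-one structure.

**Lemma 2.** *For $s\in\Gamma_n$ and $l<n$, the norm of $G\mathsf a:\mathcal F_l\to\mathcal F_{l+1}$ is at most $\rho=2L^{3/2}\varepsilon$. This remains true if $D$ is replaced by $D+u$ with $u\ge0$.*

*Proof.* Let $Q=(n/T+(\lambda_j-C)_+)^{-1}$ on $\mathcal H$. Then

$$\|Q\|\le T/n,\qquad\Big(\int\|Q\xi\|^4\,d\nu\Big)^{1/2}\le w.$$

Identify $\wedge^j\mathcal H$ with the antisymmetric subspace of $\mathcal H^{\otimes j}$, and let $\Pi$ be the projector onto it. Let $\iota_\xi$ denote contraction of the first factor with $\xi$. For antisymmetric $\psi$ and $\phi$ of orders $j$ and $j-1$,

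$$Z(z)^{[j]}\psi=j\varsigma\,\Pi(\xi\otimes\iota_\xi\psi),\qquad\xi\wedge\phi=\sqrt j\,\Pi(\xi\otimes\phi).$$

The coefficient of $v_J$ in a tensor depends only on the coordinates whose indices form the set $J$. Hence (6) and (8) give

$$\|G\Pi(Q^{-1}\otimes I)\|\le\sqrt2.\tag{10}$$

This also holds for $D+u$. It therefore suffices to bound $\mathsf a_Y$ for $Y(z)\psi=\varsigma\,Q\xi\otimes\iota_\xi\psi$.

We can write $\|\iota_\xi\psi\|^2=\sum_i\langle\xi,\psi_i\rangle^2$ with real $\psi_i$ satisfying $\sum_i\|\psi_i\|^2=\|\psi\|^2$. By Minkowski's inequality,

$$\Big(\int\|\iota_\xi\psi\|^4\,d\nu\Big)^{1/2}\le\sigma\|\psi\|^2.\tag{11}$$

Expanding the square and using symmetry gives

$$l!\,\|\mathsf a_Yf\|^2=\int\|Y(z)f(\mathbf z)\|^2\,d\nu^{l+1}+l\int\langle Y(z)f(z',\mathbf z'),\,Y(z')f(z,\mathbf z')\rangle\,d\nu^{l+1}.$$

By Cauchy–Schwarz and (11), the first integral is at most $l!\,\sigma w\|f\|^2$.

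In the second integral, fix $\mathbf z'$ and omit it from the notation. The integrand vanishes if $\xi=0$ or $\xi'=0$. Otherwise its modulus is at most

$$\frac12|\langle Q\xi,Q\xi'\rangle|\left(\frac{\|Q\xi\|}{\|Q\xi'\|}\|\iota_\xi f(z')\|^2+\frac{\|Q\xi'\|}{\|Q\xi\|}\|\iota_{\xi'}f(z)\|^2\right).$$

The two summands have equal integrals. Fix $z'$ and put $u'=Q\xi'/\|Q\xi'\|$. Hölder's inequality with exponents $4,4,2$ gives

$$\int\|Q\xi\|\,|\langle\xi,Qu'\rangle|\,\|\iota_\xi f(z')\|^2\,d\nu(z)\le\sqrt w\cdot\sqrt\sigma\,\frac Tn\cdot\sigma\|f(z')\|^2.$$

Thus $\|\mathsf a_Y\|^2\le\sigma w+(l/n)\,\sigma T\sqrt{\sigma w}$, which is at most $2L\varepsilon^2$ by (5). By (10), $\|G\mathsf a\|^2\le4j^2L\varepsilon^2\le\rho^2$. ∎

### Estimates on one block

Let $\Omega^{i\to k}$ be $\Omega$ with $v_i$ replaced by $v_k$. Define

$$\mathcal L_j=\sum_{i\le j<k}\frac{\langle\Xi v_i,v_k\rangle}{\lambda_i-\lambda_k}\,\Omega^{i\to k},\qquad t_j=\sum_{i\le j}\langle\Xi v_i,v_i\rangle,$$

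with $\mathcal L_0=0$ and $t_0=0$. Then $\mathbb E\|\mathcal L_j\|^2\le V$ and $\mathbb Et_j^2\le\tau^2$.

**Lemma 3.** *Suppose that $\varepsilon$ is smaller than a constant depending on $L$. For deterministic unit vectors $\psi\in\wedge^j\mathcal H$ and $\phi\in\wedge^{j-1}\mathcal H$,*

*(a) $\mathbb E\|(U_j-e^{-TD})\psi\|^2\le K\varepsilon^2$;*

*(b) $\mathbb E\|P^\perp U_j\Omega-\mathcal L_j\|^2\le K\varepsilon^2V$;*

*(c) $\mathbb E(\langle\Omega,U_j\Omega\rangle-1-Tt_j)^2\le K\varepsilon^2T^2\tau^2$;*

*(d) $\mathbb E\sup_{\|u\|=1}\|(U_j-e^{-TD})(\phi\wedge u)\|^2\le K\varepsilon^2$.*

*Proof.* Assume $14e\rho\le1/2$. By (8), (9) and Lemma 2, we have $\|f_n\|\le\sqrt2(e\rho)^n$. Summing in Lemma 1 proves (a).

*Parts (b) and (c).* Take $\psi=\Omega$. The first-order term is

$$H_1=\int_0^Te^{-tD}\,\Xi^{[j]}\Omega\,dt=Tt_j\Omega+(I-e^{-TD})\mathcal L_j.$$

Here $\|e^{-TD}\mathcal L_j\|\le\varepsilon\|\mathcal L_j\|$, because $e^{-Tg}\le1/(Tg)\le\varepsilon$. It remains to bound the orders $n\ge2$.

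We have $P^\perp Z(z)^{[j]}\Omega=\varsigma\sum_{i\le j<k}\xi_i\xi_k\Omega^{i\to k}$. We also have

$$\langle\Omega,Z(z)^{[j]}\psi'\rangle=j\varsigma\langle\iota_\xi\Omega,\iota_\xi\psi'\rangle,\qquad j\|\iota_\xi\Omega\|^2=\sum_{i\le j}\xi_i^2.$$

So (7), (8) and (11) give, on $\mathcal F_l$ with $l<n$,

$$\|P^\perp G\mathsf aP\|^2\le2nV,\qquad\|P\mathsf aP\|^2\le n\tau^2,\qquad\|P\mathsf a\|^2\le nL\tau\sigma.$$

For $l\le n$, telescoping shows that

$$r_l:=(G\mathsf a)^l\Omega-(PG\mathsf a)^l\Omega=\sum_{i=0}^{l-1}(G\mathsf a)^{l-1-i}P^\perp G\mathsf a\,(PG\mathsf a)^i\Omega.$$

Hence $\|r_l\|\le l\sqrt{2nV}\rho^{l-1}$. Since $P^\perp(G\mathsf a)^n\Omega=P^\perp r_n$,

$$\|P^\perp(G\mathsf a)^n\Omega\|\le Kn^2\rho^{n-1}\sqrt V.$$

For the component along $\Omega$, the last inequality in (5) gives

$$\|P(G\mathsf a)^n\Omega\|\le\sqrt2\,T\big(\sqrt n\,\tau\rho^{n-1}+\sqrt{nL\tau\sigma}\,\|r_{n-1}\|\big)\le Kn^2\rho^{n-1}T\tau.$$

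Insert these bounds into (9), using $G\Omega=\Omega/s$ and $|s|^{-1}\le\sqrt2\,T$. Apply Lemma 1 to $P^\perp\mathcal E_j\Omega$ and to $P\mathcal E_j\Omega$. The sums over $n\ge2$ are at most $K\varepsilon\sqrt V$ and $K\varepsilon T\tau$, which proves (b) and (c).

*Part (d).* For $k>j$, put $\Delta_k=\lambda_j-\lambda_k$ and $E_k\phi=\phi\wedge v_k$. Then $D_jE_k=E_k(D_{j-1}+\Delta_k)$. Define

$$X_k=U_jE_k\phi-e^{-T\Delta_k}E_kU_{j-1}\phi.$$

We apply Lemma 1 to any finite subfamily of $(X_k)_{k>j}$, regarded as one vector in a Hilbert direct sum. The term of order zero vanishes.

Let $G'=(s+\Delta_k+D_{j-1})^{-1}$, and let $\mathsf a'$ be the operator $\mathsf a$ for $j-1$. It is zero if $j=1$. Then $GE_k=E_kG'$ and $\mathsf aE_k=E_k\mathsf a'+\mathsf b_k$, where $\mathsf b_k=\mathsf a_Y$ for $Y(z)\phi=\varsigma\xi_k\,\phi\wedge\xi$. By telescoping, the kernel of order $n$ for $X_k$ is the integral (9) with $(G\mathsf a)^nG\psi$ replaced by

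$$\sum_{l=0}^{n-1}(G\mathsf a)^{n-1-l}\,G\mathsf b_k\,(G'\mathsf a')^lG'\phi.$$

We have $\|G'\|\le\sqrt2/\Delta_k$. By (7) and (10), $\|G\mathsf b_k\|^2\le2Ln\int\xi_k^2\|Q\xi\|^2d\nu$. Cauchy–Schwarz gives

$$\sum_{k>j}\Delta_k^{-2}\int\xi_k^2\|Q\xi\|^2\,d\nu\le Ww\le w^2.$$

By Lemma 2 and (8), the direct sum of the kernels has norm at most $Kn^2e^n\rho^{n-1}w/T$. Lemma 1, (5) and monotone convergence now give $\sum_{k>j}\mathbb E\|X_k\|^2\le K\varepsilon^2$.

For $u=\sum_{k>j}u_kv_k$,

$$(U_j-e^{-TD_j})(\phi\wedge u)=\sum_{k>j}u_kX_k+\big[(U_{j-1}-e^{-TD_{j-1}})\phi\big]\wedge\sum_{k>j}e^{-T\Delta_k}u_kv_k.$$

Cauchy–Schwarz bounds the first term uniformly over $\|u\|\le1$, and (a) bounds the second. The remaining directions $v_1,\dots,v_j$ are covered by $j$ applications of (a). ∎

### Proof of Theorem 1

Unprimed quantities again refer to the full sample, and primes refer to a pilot block. The block sizes give

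$$V'\le KV/\eta,\qquad\tau'^2\le K\tau^2/\eta,\qquad\varepsilon'^2\le K\varepsilon^2/\eta\le K\eta^2.$$

The quantities for the main block are at most twice the unprimed ones. In Steps 1–3 we assume that $\eta$ is smaller than a constant depending on $L$ and $q$. Otherwise we take $\mathcal A=\emptyset$ and go directly to Step 4.

**Step 1: One pilot run.** Put $\delta_j^2=1-\langle\widetilde\Omega_j,\Omega_j\rangle^2$, so that $\delta_0=0$. Let $\mathcal A_0$ be the sure event. Let $\mathcal A_j$ be the part of $\mathcal A_{j-1}$ on which

$$\delta_{j-1}^2\le\tfrac1{10},\qquad\sup_{\|u\|=1}\|(U_j-e^{-TD_j})(\widetilde\Omega_{j-1}\wedge u)\|\le\tfrac1{10}.$$

We prove by induction that

$$\mathbb P(\mathcal A_j^c)\le K\varepsilon'^2,\qquad\mathbb E[\delta_j^2;\mathcal A_j]\le KV',\qquad\mathbb E\big[|\widetilde\Lambda_j-\Lambda_j|;\mathcal A_j\big]\le K\tau'.\tag{12}$$

Condition on the earlier blocks. The first bound follows from Lemma 3(d), Markov's inequality, the induction hypothesis and $V'\le L^2\varepsilon'^2$.

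Work on $\mathcal A_j$, and let $\mathcal S=\{\widetilde\Omega_{j-1}\wedge u:u\in\mathcal H\}$. The vector $\widetilde\Omega_j$ is a top eigenvector of the compression of $U_j$ to $\mathcal S$. Write the normalized projection of $\Omega$ onto $\mathcal S$ as $\psi=c\Omega+\chi$, with $\chi\perp\Omega$. Testing against $\widetilde\Omega_{j-1}\wedge v_j$ shows that $\|\chi\|\le\delta_{j-1}$.

Every vector of $\mathcal S$ orthogonal to $\psi$ is orthogonal to $\Omega$. Split the compression along $\psi$ and its complement in $\mathcal S$. Its blocks satisfy the following bounds.

- The entry $h=\langle\psi,U_j\psi\rangle$ is at least $0.8$.
- The other diagonal block has norm at most $e^{-Tg}+0.1\le0.3$.
- The off-diagonal block has norm at most $b=\|P^\perp U_j\Omega\|+\|U_j\chi\|$.

The eigenvector equation then shows that the tangent of the angle between $\widetilde\Omega_j$ and $\psi$ is at most $2b$. It also shows that the top eigenvalue $h^+$ lies in $[h,h+2b^2]$. Therefore

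$$\delta_j^2\le\delta_{j-1}^2+4b^2,\qquad|h^+-1|\le|\langle\Omega,U_j\Omega\rangle-1|+K(\delta_{j-1}^2+b^2).$$

The vector $\chi$ depends only on earlier blocks. By Lemma 3(a) and (b), the conditional mean of $b^2$ is at most $K(V'+\delta_{j-1}^2)$. This proves the second bound in (12).

Next, $h^+\in[0.8,1.1]$. Since $\Lambda_j>0$, we have $T|\widetilde\Lambda_j-\Lambda_j|\le|\log h^+|\le2|h^+-1|$. Lemma 3(c) and $V'\le KT\tau'$ give the third bound. We have also shown that $T|\widetilde\Lambda_j-\Lambda_j|\le1$ on $\mathcal A_j$.

Finally, $\widetilde v_j=B(\widetilde\Omega_{j-1},\widetilde\Omega_j)$ and $v_j=B(\Omega_{j-1},\Omega_j)$. Hence $\mathrm d(\widetilde v_j,v_j)\le\sqrt2(\delta_{j-1}+\delta_j)$.

**Step 2: Medians.** Call a run good if its event $\mathcal A_L$ occurs. Let $\mathcal A$ be the event that fewer than $q$ runs are not good. By independence, $\mathbb P(\mathcal A^c)\le K\eta^{2q}$. For the output of step 4 of the algorithm, put

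$$\delta=\max_j\mathrm d(\widetilde v_j,v_j),\qquad\gamma_j=T(\Lambda_j-\widetilde\Lambda_j),\qquad\gamma=\max_j|\gamma_j|.$$

If a majority of the runs lie within distance $t$ of $(v_j)_{j\le L}$, the triangle inequality gives $\delta\le3t$. On $\mathcal A$, the inequality $\delta>3t$ therefore forces at least $(q+4)-(q-1)=5$ good runs to have error above $t$. By (12), this has probability at most $K(V'/t^2)^5$. The same count gives $\mathbb P(\mathcal A,\ \gamma>t)\le K(T\tau'/t)^5$. Integrating these tails,

$$\mathbb E[\delta^4;\mathcal A]\le K(V/\eta)^2,\qquad\mathbb E[\gamma^4;\mathcal A]\le K(T^2\tau^2/\eta)^2.\tag{13}$$

Also $\gamma\le1$ on $\mathcal A$, since the good runs form a majority.

**Step 3: The correction.** Condition on pilot data in $\mathcal A$. Choose the signs of the $v_j$ so that $\|\widetilde v_j-v_j\|\le\delta$. This changes $v_j^\circ$ only by a sign. The objects $U_j,\Xi,\mathcal L_j,t_j$ now refer to the main block, and so do $\ell_j,v_j^\circ,\lambda_j^\circ$ until Step 4. Write $O_2(r)$ for a term whose conditional root mean square norm is at most $Kr$.

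We have $\|\widetilde\Omega_j-\Omega_j\|\le L\delta$. Thus $\widetilde\Omega_j=c\Omega_j+\chi$, with $\chi\perp\Omega_j$, $\|\chi\|\le L\delta$ and $|1-c|\le K\delta^2$. Lemma 3 gives

$$U_j\Omega_j=\big(1+Tt_j+O_2(\varepsilon T\tau)\big)\Omega_j+\mathcal L_j+O_2(\varepsilon\sqrt V),\qquad U_j\chi=O_2(\varepsilon\delta),\tag{14}$$

where the term $O_2(\varepsilon\sqrt V)$ is orthogonal to $\Omega_j$.

The vector $\Theta_j$ is the projection of $e^{\gamma_j}U_j\widetilde\Omega_j$ onto $\widetilde\Omega_j^\perp$. This projection sends $\Omega_j$ to $\Omega_j-\widetilde\Omega_j+O(\delta^2)$, and it sends $\mathcal L_j$ to $\mathcal L_j+O_2(\delta\sqrt V)$. Hence

$$\Theta_j=\Omega_j-\widetilde\Omega_j+\mathcal L_j+O_2(r),\qquad r=(\varepsilon+\gamma+\delta)(\delta+\sqrt V).$$

Evaluating $B$ on basis wedges gives

$$B(\Omega_{j-1},\mathcal L_j)=\sum_{k>j}\frac{\langle\Xi v_j,v_k\rangle}{\lambda_j-\lambda_k}v_k,\qquad B(\mathcal L_{j-1},\Omega_j)=\sum_{k<j}\frac{\langle\Xi v_j,v_k\rangle}{\lambda_j-\lambda_k}v_k.$$

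These two terms add up to $\ell_j$. By bilinearity,

$$\widetilde v_j+B(\widetilde\Omega_{j-1},\Theta_j)+B(\Theta_{j-1},\widetilde\Omega_j)=v_j+\ell_j+O_2(r).$$

Both corrections on the left are orthogonal to $\widetilde v_j$, and $\ell_j\perp v_j$. The left side and $v_j+\ell_j$ therefore have norm at least one. For such vectors, normalization is projection onto the unit ball, which is 1-Lipschitz. So $v_j^*-v_j^\circ=O_2(r)$. By (5), (13) and Cauchy–Schwarz,

$$\mathbb E[\mathrm d(v_j^*,v_j^\circ)^2;\mathcal A]\le K\varepsilon^2V/\eta^2\le K\eta V.$$

For the eigenvalues, (14) gives

$$\langle\widetilde\Omega_j,U_j\widetilde\Omega_j\rangle=1+Tt_j+O_2(\varepsilon T\tau+\delta^2+V).$$

Multiplying by $e^{\gamma_j}=1+\gamma_j+O(\gamma^2)$ gives $h_j$. The term $\gamma_j$ cancels the pilot error in $\Lambda_j^*$, leaving

$$\Lambda_j^*-\Lambda_j-t_j=O_2\Big((\varepsilon+\gamma)\tau+\frac{\gamma^2+\delta^2+V}T\Big).$$

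By (5) and (13), the mean square of this expression on $\mathcal A$ is at most $K\varepsilon^2\tau^2/\eta^2\le K\eta\tau^2$. Take differences in $j$, and note that $\lambda_j+t_j-t_{j-1}=\lambda_j^\circ$. Clipping cannot increase the distance to $\lambda_j^\circ$, because $|\lambda_j^\circ|\le\|\widehat C\|$.

**Step 4: Conclusion.** On $\mathcal A^c$, use $\mathrm d^2\le2$ and $|\lambda_j^*-\lambda_j^\circ|\le2\|\widehat C\|$. The main block is independent of $\mathcal A$, and $\mathbb E\|\widehat C\|^2\le2\mu$. These contributions are therefore at most $K\eta^{2q}$ and $K\eta^{2q}\mu$.

It remains to replace the benchmarks of the main block by those of the full sample. The mean of $N$ iid vectors differs from the mean of $N'\ge(1-\eta)N$ of them by $1/N'-1/N\le2\eta/N$ times their variance, in mean square. The replacement thus costs at most $2\eta V_j$ and $2\eta\tau_j^2$. This proves (2) and its restricted version.

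Inequalities (3) and (4) follow from the triangle inequality and $\|v_j^\circ-v_j\|\le\|\ell_j\|$. ∎

### Proof of Corollary 1

Constants here may also depend on $\kappa$. Since $C\succeq0$, we have $\alpha C_y\preceq C_x$ and $0\le\lambda_k\le\langle C_xv_k,v_k\rangle$. The kurtosis bound and Minkowski's inequality give

$$\sigma\le K\lambda_L/\sqrt N,\qquad\sigma W\le KV_*,\qquad V\le KV_*.$$

Let $j$ attain the minimum defining $g$, and let $\lambda_{j+1}$ be the next largest eigenvalue. The inequality $\lambda_j^2\le g^2+2\lambda_j\lambda_{j+1}$ gives $\sigma^2/g^2\le K(N^{-1}+V_*)$. Hence $\theta\to0$.

Also $\theta\ge\sigma/g\ge N^{-1/2}$, so $\eta\min(N,M)\to\infty$. Eventually $\varepsilon^2=4\theta\le\eta^3$. The restricted version of (2) and $\tau\le L\sigma$ complete the proof. ∎

### Proof of Theorem 2

Constants here may depend on the bounds for $N/M$. Index the groups by $r=1,2$, with curves $x$ and $\sqrt\alpha\,y$, sizes $n_r=N,M$ and signs $\varsigma_r=1,-1$. Take a common eigenbasis, and let $c_{rk}$ be the variances of the coordinates. Put $v=v_1$, $\Delta_k=\lambda_1-\lambda_k$ and

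$$R=\sum_{k\ge2}\frac{v_k\otimes v_k}{\Delta_k},\qquad c_0=\|C_x\|+\alpha\|C_y\|,\qquad S_r=\sum_{k\ge2}\frac{c_{rk}}{\Delta_k^2},\qquad\omega_k=\sum_r\frac{c_{r1}c_{rk}}{n_r}.$$

Then $V=V_1=\sum_{k\ge2}\omega_k/\Delta_k^2$ and $g\le\Delta_k\le c_0$. Gaussian moments give $\sigma\asymp c_0/\sqrt N$ and $W\asymp(S_1+S_2)/\sqrt N$. Thus

$$c_0S_r/N\le K\theta,\qquad V_1\le K\theta,\qquad N^{-1}\le c_0^2/(Ng^2)\le K\theta^2.\tag{15}$$

**The family.** Put $b=\theta^{-1/8}$. Choose a finite set $J$ of indices $k\ge2$ with $\omega_k>0$ that carries at least a fraction $1-\theta$ of $V_1$. For $\vartheta\in[-b,b]^J$, define

$$h=\sum_{k\in J}\frac{\vartheta_k\sqrt{\omega_k}}{\Delta_k}v_k,\qquad\beta_r=\varsigma_r\sum_{k\in J}\frac{\vartheta_kc_{rk}}{n_r\sqrt{\omega_k}}v_k,\qquad c_r'=\frac{c_{r1}}{1+\langle\beta_r,h\rangle}.$$

We have $\|h\|^2\le b^2V_1$ and

$$\langle\beta_r,h\rangle=\varsigma_r\sum_{k\in J}\frac{\vartheta_k^2c_{rk}}{n_r\Delta_k}=O(b^2\theta)=o(1).$$

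Write a curve of group $r$ as $\xi=\sqrt{c_{r1}}\,\zeta v+\xi^\perp$, where $\zeta$ is standard normal and independent of $\xi^\perp$. Replace it by

$$\xi'=\sqrt{c_r'}\,\zeta(v+\beta_r)+\xi^\perp.$$

With $u=v+h$, direct substitution gives

$$C'u=Ch+\lambda_1v+\sum_r\varsigma_rc_{r1}\beta_r=\lambda_1u.$$

**Verification of (a).** Put $z_r=\sqrt{c_r'}\,\beta_r$. Its coordinates satisfy $z_{rk}^2\le2b^2c_{rk}/n_r$. By (15),

$$\|Rz_r\|^2=o(S_r),\qquad\|z_r\|\,\|Rz_r\|\le c_0\|Rz_r\|^2=o(1),\qquad\|z_r\|^2=o(c_0).$$

The compression of $\lambda_1-C'$ to $v^\perp$ is $\widetilde D=\lambda_1-C-\sum_r\varsigma_rz_r\otimes z_r$. On $v^\perp$, the last display gives $\widetilde D\succeq(1-o(1))(\lambda_1-C)$ and $\|R\widetilde D-I\|=o(1)$. By the min-max principle, $\lambda_1$ is the top eigenvalue of $C'$, with $v_1'=u/\|u\|$ and $g'\ge(1-o(1))g$.

Let $\Pi_u$ project onto $u^\perp$, and extend $\widetilde D^{-1}$ by zero on $v$. For $f\perp u$, the vector $(\lambda_1-C')\widetilde D^{-1}f-f$ is orthogonal to both $v^\perp$ and $u$, so it vanishes. The new reduced resolvent is therefore $R'=\Pi_u\widetilde D^{-1}\Pi_u$. It follows that $\|R'f\|\le(1+o(1))\|R\Pi_uf\|$ for all $f$.

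Write $\|\cdot\|_2$ for the root mean square norm. Since $R\Pi_u\xi'-R\xi=\zeta Rz_r-\langle\xi',u\rangle Rh/\|u\|^2$,

$$\|\langle\xi',u\rangle-\langle\xi,v\rangle\|_2\le o(\sqrt{c_{r1}})+\sqrt{c_0}\,\|h\|,\qquad\|R\Pi_u\xi'-R\xi\|_2\le o(\sqrt{S_r})+K\sqrt{c_0}\,\|h\|/g.\tag{16}$$

For centered Gaussian vectors, the $L^4$ norm is at most $3^{1/4}$ times the $L^2$ norm. Hölder's inequality and (15) therefore give

$$n_r^{-1/2}\big\|\langle\xi',u\rangle R\Pi_u\xi'-\langle\xi,v\rangle R\xi\big\|_2\le o(\sqrt{V_1})+K\sqrt\theta\,\|h\|=o(\sqrt{V_1}).$$

This proves $V'\le(1+o(1))V_1$.

The first bound in (16), together with $c_0\|h\|^2\le Kb^2\theta(c_{11}+c_{21})$, gives $\tau_1'\le(1+o(1))\tau_1$. The second gives $W'\le K(W+\sigma/g^2)\le K(W+1/g)$. Finally, $\|z_r\|^2=o(c_0)$ gives $\sigma'\le K\sigma$ and $\mu'\le K\mu$.

**The eigenfunction bound.** In group $r$, the first coordinate $\xi_1'$ is normal with variance $c_r'$. Given it, coordinate $k$ is normal with mean $\beta_{rk}\xi_1'$ and variance $c_{rk}$. Coordinates of variance zero do not depend on $\vartheta$. The Fisher information for $\vartheta_k$ is therefore at most

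$$\sum_r\frac{c_r'c_{rk}}{n_r\omega_k}+\sum_r\frac{n_r}2\Big(\partial_{\vartheta_k}\log(1+\langle\beta_r,h\rangle)\Big)^2\le1+o(1)+\frac{Kb^2c_0^2}{Ng^2}=1+o(1).$$

Give the $\vartheta_k$ independent priors with density $b^{-1}\cos^2(\pi\vartheta_k/(2b))$ on $[-b,b]$. Each prior has information $\pi^2/b^2$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes squared risk below by the reciprocal of the sum of the prior information and the mean Fisher information. Apply it to each $\vartheta_k$, conditionally on the others. Every estimator of $h$ then has Bayes risk at least $(1-o(1))V_1$.

Given $\widehat v$, choose its sign so that $\langle\widehat v,v\rangle\ge0$. Let $\widehat h$ be the projection of $\widehat v-v$ onto the ball of radius $b\sqrt{V_1}$. We claim that, eventually,

$$\|\widehat h-h\|\le\mathrm d(\widehat v,v_1')+b^2V_1.$$

If $\mathrm d(\widehat v,v_1')=\|\widehat v-v_1'\|$, this follows from $\|v_1'-u\|\le\|h\|^2$. Otherwise $\mathrm d(\widehat v,v_1')\ge\langle v_1',v\rangle\ge1/2$, which exceeds the diameter of the ball. Since $b^2V_1=o(\sqrt{V_1})$, the first bound in (b) follows.

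**The eigenvalue bound.** Here $\tau_1^2=\sum_r2c_{r1}^2/n_r$. Add to $\mathcal G$ the pairs obtained from the original pair by replacing $c_{r1}$ with

$$c_{r1}\Big(1+\frac{2\varsigma_r\vartheta c_{r1}}{n_r\tau_1}\Big),\qquad|\vartheta|\le b.$$

The variances change by factors $1+O(b/\sqrt N)$. Also $\lambda_1'=\lambda_1+\vartheta\tau_1$, and $b\tau_1=o(g)$. So (a) holds for these pairs. The Fisher information for $\vartheta$ is $1+o(1)$, and the van Trees inequality gives the second bound in (b). ∎

### Proof of Theorem 3

In both models,

$$\sigma\asymp\tau\asymp N^{-1/2},\qquad W\asymp N^{1/4},\qquad V=O(N^{-1/4}),\qquad\mu=O(N^{3/2}).$$

Thus $\theta\asymp N^{-1/8}$. The stated tuning gives $\varepsilon^2=O(N^{-1/8})=o(\eta^3)$ and $\eta^{2q}\mu=o(N^{-1})$. The claims about Algorithm 1 follow from (3) and (4).

For the empirical operator, separate the first two coordinates from the next $p$:

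$$C^{N,M}=\begin{pmatrix}A_0&A^\top\\A&A_1\end{pmatrix}.$$

We have $A_0=I_2+O_P(N^{-3/8})$. The singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Applying this to each group, or conditionally on the coin tosses, gives $\|A_1-cI\|=o_P(1)$. Here $c=0$ in Model A and $c=1/2$ in Model B.

Condition on the first two coordinates of all curves and on the coin tosses. The rows of $A$ are then iid centered Gaussian vectors with covariance $(\Psi+o_P(1))/N$. The matrix $\Psi$ is $\mathrm{diag}(1,3)$ in Model A and $\mathrm{diag}(0,1)$ in Model B. Therefore $A^\top A=(p/N)(\Psi+o_P(1))$. In particular, $\|A\|=o_P(1)$, and $\widehat\lambda=\widehat\lambda_1^{N,M}$ tends to one in probability.

The operator $\widehat\lambda-C^{N,M}$ is positive semidefinite and singular. With probability tending to one, $\widehat\lambda-A_1$ is positive definite. Taking the Schur complement shows that $\widehat\lambda$ is the top eigenvalue of

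$$A_0+A^\top(\widehat\lambda-A_1)^{-1}A=I_2+\frac p{N(1-c)}\big(\Psi+o_P(1)\big).$$

The first two coordinates of $\widehat v_1^{N,M}$ form a corresponding eigenvector. Since $\Psi_{22}>\Psi_{11}$, the first coordinate tends to zero in probability. Finally, $N^{1/4}(\widehat\lambda-\lambda_1)\to\Psi_{22}/(1-c)$, which equals $3$ in Model A and $2$ in Model B. ∎
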